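\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mathsc}[1]{{\normalfont\textsc{#1}}}
\newcommand{\Rev}{\mathsc{Rev}}
\newcommand{\SRev}{\mathsc{SRev}}
\newcommand{\BRev}{\mathsc{BRev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}

\begin{document}
\title{A Public Budget Adds Exactly One to the Approximation Ratio of Simple Mechanisms for an Additive Buyer with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller offers several items to one additive buyer whose item values are independent. Let $\alpha$ be the worst-case ratio between the optimal revenue and the better of selling separately and selling the grand bundle, when the buyer has no budget. We prove that when the buyer has a publicly known budget, the worst-case ratio is exactly $\alpha+1$. Both worst cases range over all numbers of items. With the recent bounds $2.19\le\alpha\le 2.5$ of Giannakopoulos and Hahn, the ratio under a public budget lies between $3.19$ and $3.5$. The previous guarantee, due to Cheng, Gravin, Munagala and Wang, was $11$. In the same setting, we use a budget-free inequality of Huang to lower the coefficients of separate selling and bundling in their linear bound from $5$ and $6$ to $1$ and $2.75$.
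\end{abstract}

\section{Introduction}
A monopolist with one item and one buyer can do no better than to post a price~\cite{Myerson81}. With several items this is no longer true: even when the buyer is additive and his values are independent, an optimal menu may contain infinitely many lotteries~\cite{DDT13}. Hart and Nisan~\cite{HN17} therefore asked how much revenue is lost by using simple mechanisms. Babaioff et al.~\cite{BILW14} proved that the better of selling the items separately and selling them as one bundle loses a factor of at most $6$. We write $\alpha$ for the best possible factor in this statement. It is now known that $2.19\le\alpha\le 2.5$~\cite{GH26}.

A budget affects both sides of this comparison. Lotteries become useful even for a single item~\cite{CMM11}. Item prices become harder to analyze, because a buyer who cannot afford everything he likes solves a knapsack problem, and a cheap item may crowd out an expensive one. Cheng, Gravin, Munagala and Wang~\cite{CGMW18} showed that a constant factor survives when the budget $b$ is public. Writing $\Rev^b$, $\SRev^b$ and $\BRev^b$ for the best revenues from arbitrary mechanisms, item prices and a bundle price, they proved
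\begin{equation}\label{eq:old}
\Rev^b(V)\le 5\,\SRev^b(V)+6\,\BRev^b(V)
\end{equation}
for every independent value distribution $V$. This gives a factor of $11$, which to our knowledge has not been improved. It leaves open whether the budget really makes simple mechanisms worse, or only makes them harder to analyze.

\begin{quote}
\em By how much does a public budget change the worst-case performance of selling separately and bundling?
\end{quote}

\subsection{Our Results and Techniques}
Our main result answers this question exactly.

\begin{theorem}\label{thm:main}
Consider one additive buyer with independent item values and a public budget.
\begin{enumerate}
\item[(i)] For every number of items, every value distribution $V$ and every budget $b$,
\[
\Rev^b(V)\le(\alpha+1)\max\{\SRev^b(V),\BRev^b(V)\}.
\]
\item[(ii)] Statement (i) is false for every constant smaller than $\alpha+1$.
\end{enumerate}
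\end{theorem}

The proof uses nothing about $\alpha$ beyond its definition and the bounds $2\le\alpha<\infty$. Any upper or lower bound for the budget-free problem therefore carries over. The bounds of~\cite{GH26} give the following.

\begin{corollary}\label{cor:numbers}
For one additive buyer with independent item values and a public budget, the better of selling separately and selling the grand bundle is a $3.5$-approximation to the optimal revenue. No factor below $3.19$ holds for all such instances.
\end{corollary}

We start, as does the first proof in~\cite{CGMW18}, by charging the buyer types with a very high value to the bundle and applying a budget-free theorem to the remaining types. Returning from the budget-free instance to the original one costs several constant factors in~\cite{CGMW18}. Substituting the recent bounds of~\cite{GH26} or~\cite{Huang26} into that reduction does not improve on $11$. We make the return free of cost.

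Scale the instance so that the better simple mechanism earns $1$. We remove a set of types of probability exactly $1/b$, which accounts for the additive $1$ and leaves a factor $1-1/b$ in front of the remaining revenue. We then show that this factor pays for all other effects of the budget. The main tool is an estimate of the revenue lost to the buyer's knapsack decision (Lemma~\ref{lem:knapsack}), which applies even when some prices are close to the whole budget.

Together with an inequality of Huang~\cite{Huang26}, the same lemmas improve both coefficients of~\eqref{eq:old}.

\begin{theorem}\label{thm:linear}
For one additive buyer with an independent value distribution $V$ and a public budget $b$,
\[
\Rev^b(V)\le \SRev^b(V)+\tfrac{11}{4}\,\BRev^b(V).
\]
\end{theorem}

In Section~\ref{sec:private} we record a consequence for a private budget that is independent of the values and has a continuous monotone-hazard-rate (MHR) distribution. There the factor becomes $3.5e<9.52$, whereas the argument of~\cite{CGMW18} gives $22e$.

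\subsection{Related Work}
\paragraph{\bf Simple Mechanisms.}
Following~\cite{HN17,LY13}, Babaioff et al.~\cite{BILW14} proved $\alpha\le6$, and Cai, Devanur and Weinberg~\cite{CDW16} gave a proof by duality. Ma and Simchi-Levi~\cite{MS21} lowered the bound to $5.2$, and Rubinstein~\cite{Rub16} showed $\alpha\ge2$. Three concurrent works narrowed this range in 2026. Cai et al.\ obtained $\alpha\le3.52$ (see the accounts in~\cite{GH26,Huang26}), Huang~\cite{Huang26} obtained $2.11\le\alpha\le1+\pi^2/6$, and Giannakopoulos and Hahn~\cite{GH26} obtained $2.19\le\alpha\le2.5$. These bounds concern a buyer without a budget. We use them as black boxes and do not improve them.

\paragraph{\bf Auctions for Budget-Constrained Buyers.}
The closest work is~\cite{CGMW18}, whose model we adopt. That paper also treats certain weakly correlated values, which we do not consider. Chawla, Malec and Malekian~\cite{CMM11} gave approximations for single-parameter and unit-demand buyers with budgets. Bhattacharya et al.~\cite{BGGM10} and Alaei~\cite{Alaei11} analyzed item pricing for budgeted additive buyers up to constant factors. Our reduction needs a loss factor that tends to $1$, at the right rate, as the budget grows. For one item and a private budget, optimal mechanisms are described in~\cite{CG00,DW17}, and simple ones are evaluated in~\cite{FHL19,CM26}.

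\section{Preliminaries}
\subsection{Optimal Mechanism Design}
There are $m$ items and one additive, risk-neutral buyer. His values $v\in\R_{\ge0}^m$ are drawn from a distribution $V$. We call $V$ \emph{independent} if $V=\times_jV_j$. The marginals are arbitrary and need not be discrete or bounded.

A mechanism is a pair of measurable maps on $\supp(V)$, an allocation rule $a$ with values in $[0,1]^m$ and a payment rule $\tau$. It must be incentive compatible and individually rational:
\begin{equation}\label{eq:ic}
a(t)^\top t-\tau(t)\ \ge\ \max\{0,\ a(t')^\top t-\tau(t')\}\qquad\text{for all }t,t'\in\supp(V).
\end{equation}
The supremum of $\E[\tau(v)]$ over all mechanisms is $\Rev(V)$. The supremum over mechanisms that also satisfy $\tau(t)\le b$ for all $t$ is $\Rev^b(V)$.

\subsection{Simple Mechanisms}
Without a budget, the revenues from selling separately and from bundling are
\[
\SRev(V)=\sum_j\sup_{x\ge0}x\Pr[v_j\ge x],\qquad \BRev(V)=\sup_{x\ge0}x\Pr[\normone v\ge x].
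\]
These suprema are attained when the values are bounded. With a budget, $\BRev^b(V)$ is defined in the same way with $x\le b$.

A budgeted buyer who faces item prices chooses a utility-maximizing set among those of total price at most $b$. As usual, he breaks ties in favor of a higher payment. The supremum of his expected payment over all nonnegative price vectors is $\SRev^b(V)$. The seller can withhold an item by pricing it above $b$. A random price vector that is independent of $v$ earns at most $\SRev^b(V)$, since each of its realizations does.

Multiplying the values and the budget by a constant multiplies all of these revenues by that constant. If $b>0$ and $\BRev^b(V)=0$, then $v=0$ almost surely and all revenues vanish. We ignore this case and the case $b=0$.

\subsection{Budget-Free Guarantees}
Formally,
\[
\alpha=\sup_V\frac{\Rev(V)}{\max\{\SRev(V),\BRev(V)\}},
\]
where $V$ ranges over independent distributions, on any finite number of items, for which the denominator is positive and finite. We use the following known results.
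\begin{itemize}
\item $2\le\alpha\le6$ \cite{Rub16,BILW14}. This suffices for Theorem~\ref{thm:main}.
\item $2.19\le\alpha\le2.5$ \cite[Theorems~1.1 and~D.1]{GH26}. This turns Theorem~\ref{thm:main} into Corollary~\ref{cor:numbers}.
\item For every independent distribution $W$ \cite[Theorem~1.2]{Huang26},
\begin{equation}\label{eq:huang}
\Rev(W)\le\SRev(W)+\frac{\pi^2}{6}\BRev(W).
\end{equation}
This is used only for Theorem~\ref{thm:linear}.
\end{itemize}

\section{Public Budget: The Upper Bound}\label{sec:upper}
This section proves the first half of the main theorem.

\medskip
{\noindent\bf Theorem~\ref{thm:main}(i).~}{\em For every independent $V$ and every $b$,
\[
\Rev^b(V)\le(\alpha+1)\max\{\SRev^b(V),\BRev^b(V)\}.
\]}

\paragraph{\bf Overview of Our Approach.}
Suppose that the better simple mechanism earns $1$. No mechanism earns more than $\E[\min\{\normone v,b\}]\le1+\ln b$, so only budgets above $e^\alpha$ need attention.

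For these budgets we discard the fraction $1/b$ of the types whose largest item value is highest. They contribute at most $1$ to the revenue. The remaining distribution $W$ is independent, and its tail is lighter than that of $V$ because the discarded types have used up part of the bound $\Pr[\normone v\ge x]\le1/x$. We use this to show that, even with the budget lifted, $\BRev(W)\le1+\frac{2}{3b}$ and $\SRev(W)\le1+\frac1b+O(b^{-2})$.

The revenue from $W$ is weighted by $1-1/b$. After this weighting, the bundle bound is below $1$ by order $1/b$, and the separate-selling bound is above $1$ by only order $1/b^2$. A padding argument lets us set the first amount against the second.

We now define $W$. Assume that $V$ is independent, $b>1$ and $\BRev^b(V)\le1$. The last condition says that
\begin{equation}\label{eq:tailV}
\Pr[\normone v\ge x]\le1/x\qquad\text{for }0<x\le b.
\end{equation}

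\begin{definition}\label{def:trim}
Let $c$ be the least $x\ge0$ with $\Pr[\norminf v>x]\le1/b$. Toss an independent coin with heads probability $\theta$ for each item. \emph{Flag} item $j$ if $v_j>c$, or if $v_j=c$ and its coin shows heads. Choose $\theta\in[0,1]$ so that the probability that some item is flagged equals $1/b$. The \emph{trimmed distribution} $W$ is the distribution of $v$ given that no item is flagged.
\end{definition}

The threshold $c$ exists by right-continuity, and $c\le b$ by~\eqref{eq:tailV}. As $\theta$ goes from $0$ to $1$, the probability of a flag moves continuously from $\Pr[\norminf v>c]\le1/b$ to $\Pr[\norminf v\ge c]\ge1/b$. Hence a suitable $\theta$ exists. We write
\[
g(x)=\Pr_{w\sim W}[\normone w\ge x],\qquad \kappa=\frac{b}{b-1}.
\]
The next three lemmas are stated under the assumptions above.

\begin{lemma}\label{lem:trim}
The distribution $W$ is independent and supported in $[0,c]^m$. Moreover:
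\begin{enumerate}
\item[(a)] $\Pr[w_j\ge x]\le\Pr[v_j\ge x]$ for all $j$ and $x$, and $g(x)\le1/x$ for $0<x\le b$;
\item[(b)] $g(x)\le\kappa\,(1/x-1/b)$ for $0<x\le c$;
\item[(c)] $\Rev^b(V)\le1+(1-1/b)\Rev(W)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:brev}
If $b>4$, then $\BRev(W)\le\max\bigl\{\frac{2b}{2b-1},\sqrt{8/b}\bigr\}$.
\end{lemma}

\begin{lemma}\label{lem:srev}
If $0<z\le\SRev(W)$, then $\SRev^b(V)\ge z\bigl(1-\max\{z,\kappa\}/b\bigr)$.
\end{lemma}

The fourth lemma involves no budget. It strengthens the inequality that defines $\alpha$ when the two simple revenues have different bounds.

\begin{lemma}\label{lem:pad}
Let $W$ be any independent distribution with $\SRev(W)\le\sigma$ and $\BRev(W)\le\beta$, where $\beta\le\sigma<\infty$. Then $\Rev(W)\le\beta+(\alpha-1)\sigma$.
\end{lemma}

The lemmas are proved in Sections~\ref{sec:trim}--\ref{sec:pad}. We first derive the theorem from them.

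\begin{proof}[of Theorem~\ref{thm:main}(i)]
Scale so that $\max\{\SRev^b(V),\BRev^b(V)\}=1$. Then $b\ge1$ and~\eqref{eq:tailV} holds. Every type pays at most $\min\{\normone v,b\}$, so
\begin{equation}\label{eq:log}
\Rev^b(V)\le\int_0^b\min\{1,1/x\}\,dx=1+\ln b.
\end{equation}
We may therefore assume $b>e^\alpha$. Since $\alpha\ge2$ and $e^{\alpha-2}\ge\alpha-1$, this gives
\begin{equation}\label{eq:blarge}
b>e^2>22/3\qquad\text{and}\qquad b>6(\alpha-1).
\end{equation}

Put $\beta=1+\frac{2}{3b}$. By~\eqref{eq:blarge}, we have $\frac{2b}{2b-1}\le\beta$ and $8/b\le\beta\le\beta^2$. Lemma~\ref{lem:brev} thus gives $\BRev(W)\le\beta$.

The concave function $z\mapsto z(1-z/b)$ is below $1$ at $z=1$. It is above $1$ at $z=6/5$, because $b>7.2$. So it equals $1$ at some $\sigma\in(1,6/5)$ and exceeds $1$ on $(\sigma,6/5]$. Note that $\sigma=b/(b-\sigma)>\kappa>\beta$. If $\SRev(W)>\sigma$, then Lemma~\ref{lem:srev} with $z=\min\{\SRev(W),6/5\}$ gives $\SRev^b(V)>1$, contrary to our scaling. Hence $\SRev(W)\le\sigma$.

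From the definition of $\beta$ and the identity $\sigma-1=\sigma^2/b$ we get
\[
\Bigl(1-\frac1b\Bigr)\beta\le1-\frac1{3b},\qquad
\Bigl(1-\frac1b\Bigr)\sigma=1+\frac{\sigma(\sigma-1)}{b}=1+\frac{\sigma^3}{b^2}\le1+\frac2{b^2}.
\]
Therefore
\begin{align*}
\Rev^b(V)&\le1+(1-1/b)\Rev(W)\tag{Lemma~\ref{lem:trim}}\\
&\le1+(1-1/b)\bigl(\beta+(\alpha-1)\sigma\bigr)\tag{Lemma~\ref{lem:pad}}\\
&\le1+\alpha-\frac1{3b}+\frac{2(\alpha-1)}{b^2}.
\end{align*}
By~\eqref{eq:blarge}, the last expression is at most $1+\alpha$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trim}}\label{sec:trim}
Part (c) is the revenue split of~\cite{CGMW18}, except that we keep the probability of the unflagged types as a factor.

\begin{proof}[of Lemma~\ref{lem:trim}]
Let $A$ be the event that no item is flagged, so that $\Pr[A]=1-1/b=1/\kappa$. This event is an intersection of independent events, one for each item. Hence $W$ is independent, and $W_j$ is the distribution of $v_j$ given that item $j$ is not flagged.

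Unflagged values are at most $c$ and flagged values are at least $c$. So $W$ is supported in $[0,c]^m$, and $V_j$ stochastically dominates $W_j$. By independence, $\normone v$ then dominates $\normone w$. Together with~\eqref{eq:tailV}, this proves (a).

Let $0<x\le c$. Outside $A$ we have $\normone v\ge c\ge x$, so
\[
1/x\ge\Pr[\normone v\ge x]=1/b+g(x)/\kappa.
\]
This proves (b).

For (c), take a mechanism for $V$ with payments at most $b$. The complement of $A$ contributes at most $b\cdot(1/b)=1$ to its revenue. The mechanism still satisfies~\eqref{eq:ic} on $\supp(W)\subseteq\supp(V)$, so its expected payment given $A$ is at most $\Rev(W)$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:brev}}\label{sec:brev}
Only bundle prices above $b$ need to be examined. Prices below $2c$ are controlled by Lemma~\ref{lem:trim}(b). For higher prices we use the following variant of the tail bound in~\cite{CGMW18}, which is in the spirit of the van den Berg--Kesten inequality~\cite{BK85}. It is proved in Appendix~\ref{apx:tail}.

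\begin{lemma}\label{lem:tail}
Let $W$ be independent and supported in $[0,c]^m$, and let $g(x)=\Pr[\normone w\ge x]$. If $x>0$ and $x\ge2c$, then $g(x)\le g(x/4)\,g(x/2)$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:brev}]
Let $x$ be an optimal bundle price for $W$, and let $\rho=xg(x)=\BRev(W)$. We may assume $\rho>1$. Lemma~\ref{lem:trim}(a) then gives $x>b\ge c$ and
\[
\rho\le xg(b)\le x/b.
\]

Suppose first that $x<2c$. By Lemma~\ref{lem:trim}(b),
\[
\rho\le xg(c)\le\kappa\,(x/c-x/b)\le\kappa\,(2-\rho).
\]
Hence $\rho\le2\kappa/(1+\kappa)=2b/(2b-1)$.

Suppose next that $2c\le x\le2b$. Lemmas~\ref{lem:tail} and~\ref{lem:trim}(a) give
\[
\rho\le x\cdot\frac4x\cdot\frac2x=\frac8x\le\frac8{\rho b},
\]
so $\rho\le\sqrt{8/b}$.

Finally, suppose that $x>2b$. Then $g(x/4)\le g(b/2)\le2/b$, and $g(x/2)\le2\rho/x$ by the definition of $\rho$. Lemma~\ref{lem:tail} gives $\rho\le4\rho/b<\rho$, so this case cannot occur. \qed
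\end{proof}

\subsection{Proof of Lemma~\ref{lem:srev}}\label{sec:srev}
In~\cite{CGMW18}, the knapsack decision is controlled by capping all prices at $b/2$, which can lose a constant factor. We leave the prices unchanged. A price close to $b$ is easily crowded out, but by Lemma~\ref{lem:trim}(b) the buyer is rarely willing to pay it in the first place. The next lemma balances these two effects. We write $p(T)=\sum_{j\in T}p_j$ and $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:knapsack}
Let $p_1,\dots,p_m\in(0,b]$. Let $D$ contain each item $j$ independently with probability $q_j$, and put $z=\sum_jp_jq_j$. Suppose that $K\ge z$ and
\begin{equation}\label{eq:hyp}
\Pr[\,p_j\ge x\text{ for some }j\in D\,]\le K\Bigl(\frac1x-\frac1b\Bigr)\qquad\text{for }b/2\le x\le b.
\end{equation}
Let $T$ be any random set that is always inclusion-maximal among the subsets of $D$ of total price at most $b$. Then $\E[p(T)]\ge z(1-K/b)$.
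\end{lemma}

\begin{proof}
Call item $j$ \emph{expensive} if $p_j>b/2$ and \emph{cheap} otherwise. Let $z_{\mathrm e}$ and $z_{\mathrm c}$ be the contributions of the two kinds to $z$. Define three random variables:
\begin{itemize}
\item $Y$ is the total price of the cheap items in $D$;
\item $P$ is the highest price of an expensive item in $D$, or $0$ if there is none;
\item $Q$ is the sum of $p_ip_j$ over unordered pairs of distinct expensive items in $D$.
\end{itemize}
Note that $P$ and $Y$ are independent.

\emph{Step 1: a pointwise bound on the loss.} We claim that
\begin{equation}\label{eq:point}
\begin{split}
p(D)-p(T)\le{}&\frac{2Q}{b}+P\,\ind{P+Y>b}+\Bigl(Y-\frac b2\Bigr)^{+}\ind{P>0}\\
&+\Bigl(Y-\frac b2\Bigr)\ind{Y>b}.
\end{split}
\end{equation}
All four terms on the right are nonnegative. Either $T$ contains every cheap item of $D$, or some cheap item does not fit and $p(T)>b/2$. In both cases $Y-p(T)\le(Y-b/2)^+$.

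Suppose that $P=0$. If $Y\le b$, then $T=D$ and there is no loss. If $Y>b$, the loss is at most $Y-b/2$.

Suppose that $P>0$, and let $P=e_1\ge\dots\ge e_k$ be the prices of the expensive items in $D$. Any $k-1$ of them sum to at most
\[
\sum_{i<k}e_i\le\frac2b\sum_{i<k}e_ie_{i+1}\le\frac{2Q}{b}.
\]
The set $T$ contains at most one expensive item. If $P+Y\le b$, maximality forces $T$ to contain all the cheap items of $D$ and exactly one expensive item, so the loss is at most $2Q/b$. If $P+Y>b$, the loss is
\[
P+(e_2+\dots+e_k)+\bigl(Y-p(T)\bigr)\le P+\frac{2Q}{b}+\Bigl(Y-\frac b2\Bigr)^+.
\]
This proves~\eqref{eq:point}.

\emph{Step 2: the first and last terms.} By independence, $\E[2Q/b]\le z_{\mathrm e}^2/b$.

For a cheap item $j$, let $Y_{-j}\le Y$ be the total price of the other cheap items in $D$. Writing $Y-b/2=Y\,(1-\frac{b}{2Y})$ and expanding the factor $Y$ over the items gives
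\[
\E\Bigl[\Bigl(Y-\frac b2\Bigr)\ind{Y>b}\Bigr]
=\sum_{j\text{ cheap}}p_jq_j\,\E\Bigl[\Bigl(1-\frac{b}{2(Y_{-j}+p_j)}\Bigr)\ind{Y_{-j}+p_j>b}\Bigr].
\]
If $Y_{-j}+p_j>b$, then $Y_{-j}>b/2$, and
\[
1-\frac{b}{2(Y_{-j}+p_j)}\le\frac{2Y_{-j}}{2Y_{-j}+b}\le\frac{Y_{-j}}{b}.
\]
So the last term of~\eqref{eq:point} has expectation at most $(z_{\mathrm c}/b)\,\E[Y\,\ind{Y>b/2}]$.

\emph{Step 3: the middle terms.} Given $Y=y$, the two middle terms of~\eqref{eq:point} have total expectation
\[
\psi(y)=\E\bigl[P\,\ind{P>b-y}\bigr]+(y-b/2)^+\Pr[P>0].
\]
We show that
\begin{equation}\label{eq:psi}
\psi(y)+\frac{z_{\mathrm c}\,y}{b}\,\ind{y>b/2}\le\frac{(K+z_{\mathrm e})\,y}{b}\qquad\text{for all }y\ge0.
\end{equation}
We have $\E[P]\le z_{\mathrm e}$, and hence $\Pr[P>0]\le2z_{\mathrm e}/b$. For $y>b/2$ this gives $\psi(y)\le2z_{\mathrm e}y/b$, and~\eqref{eq:psi} follows from $z_{\mathrm e}+z_{\mathrm c}\le K$.

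For $y\le b/2$ we have two bounds. One is $\psi(y)\le z_{\mathrm e}$. The other comes from~\eqref{eq:hyp}:
\[
\psi(y)\le b\Pr[P\ge b-y]\le\frac{Ky}{b-y}.
\]
Averaging them with weights $y/b$ and $1-y/b$, respectively, gives~\eqref{eq:psi}.

Now take expectations in~\eqref{eq:point}. Step~2, inequality~\eqref{eq:psi} and $\E[Y]=z_{\mathrm c}$ yield
\[
z-\E[p(T)]\le\frac{z_{\mathrm e}^2+(K+z_{\mathrm e})z_{\mathrm c}}{b}=\frac{z\,z_{\mathrm e}+Kz_{\mathrm c}}{b}\le\frac{Kz}{b}.\tag*{\qed}
\]
\end{proof}

It remains to pass from $W$ to $V$. Higher values can lower the revenue of item prices under a budget~\cite{CGMW18}, so stochastic dominance alone is not enough. We withhold items at random, a standard device in posted pricing (see, e.g.,~\cite{BGGM10}), to give the set of desired items the distribution we need.

\begin{proof}[of Lemma~\ref{lem:srev}]
Withhold every item whose monopoly revenue under $W$ is zero. For each other item $j$, let $p_j\in(0,c]$ be an optimal price for $W_j$, and put
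\[
q_j=\frac{z}{\SRev(W)}\Pr[w_j\ge p_j].
\]
Then $\sum_jp_jq_j=z$, and $q_j\le\Pr[w_j\ge p_j]\le\Pr[v_j\ge p_j]$ by Lemma~\ref{lem:trim}(a).

Offer item $j$ at price $p_j$ with probability $q_j/\Pr[v_j\ge p_j]$, independently of everything else. Let $D$ be the set of offered items with $v_j\ge p_j$. It contains each $j$ independently with probability $q_j$. The buyer purchases a subset $T$ of $D$. This subset is maximal among the affordable subsets of $D$, because adding an item of $D$ does not lower his utility and raises his payment.

For $0<x\le c$, we have
\[
\Pr[\,p_j\ge x\text{ for some }j\in D\,]\le\Pr[\,w_j\ge p_j\ge x\text{ for some }j\,]\le g(x),
\]
and $g(x)\le\kappa(1/x-1/b)$ by Lemma~\ref{lem:trim}(b). For $c<x\le b$, the left side is zero. Hence Lemma~\ref{lem:knapsack} applies with $K=\max\{z,\kappa\}$, and $\SRev^b(V)\ge\E[p(T)]\ge z(1-K/b)$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pad}}\label{sec:pad}
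Many small equal-revenue items sell well as a bundle and poorly one by one~\cite{HN17}. Combining a group that favors bundling with other items is also the idea behind Rubinstein's lower bound~\cite{Rub16}. We add such a group to fill the gap between $\beta$ and $\sigma$.

\begin{proof}[of Lemma~\ref{lem:pad}]
Let $d=\sigma-\beta$ and $h_k=\sum_{i=1}^k1/i$. Let $X$ take values in $\{1,\dots,k\}$ with $\Pr[X\ge i]=1/i$. It has mean $h_k$ and monopoly revenue $1$. Let $U$ be the distribution of $n$ new independent items, each distributed as $dX/(nh_k)$. Then $\SRev(U)=d/h_k$, and the total value of the new items has mean $d$. By the law of large numbers, $\BRev(U)\to d$ as $n\to\infty$ with $k$ fixed.

For all $x,y\ge0$,
\[
x\Pr[\normone w+y\ge x]\le y+(x-y)^+\Pr[\normone w\ge x-y]\le y+\beta.
\]
Averaging over the total value $y$ of the new items gives $\BRev(W\times U)\le d+\beta=\sigma$. Also $\SRev(W\times U)\le\sigma+d/h_k$.

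The buyer is additive, so the seller can run any mechanism for $W$ and sell the new items as a separate bundle. Hence
\[
\Rev(W)+\BRev(U)\le\Rev(W\times U)\le\alpha\,(\sigma+d/h_k).
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $\Rev(W)\le\alpha\sigma-d=\beta+(\alpha-1)\sigma$. \qed
\end{proof}

\section{Public Budget: The Lower Bound}\label{sec:lower}
We now show that the additive $1$ is necessary.

\medskip
{\noindent\bf Theorem~\ref{thm:main}(ii).~}{\em For every $\varepsilon>0$ there are an independent $V'$ and a budget $b$ with
\[
\Rev^b(V')>(\alpha+1-\varepsilon)\max\{\SRev^b(V'),\BRev^b(V')\}.
\]}

\paragraph{\bf Overview of Our Approach.}
We take a nearly worst-case budget-free instance and give its items an enormous value with total probability about $1/b$. A posted price can target the ordinary values or the enormous ones, but it gains almost nothing from having both. A lottery can serve both, as in the single-item case~\cite{CMM11}. We scale the old menu down slightly and charge the whole budget for receiving everything with certainty.

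\begin{proof}[of Theorem~\ref{thm:main}(ii)]
We may assume $\varepsilon<1$. Choose an independent $V$ with $\SRev(V)\le1$ and $\BRev(V)\le1$, and a mechanism $(a,\tau)$ for it with revenue $R>\alpha-\varepsilon$. Applying~\eqref{eq:ic} to one fixed type $t$ shows that $\tau\ge-C$ everywhere, for some $C\ge0$.

We may also assume that $V$ is bounded. Indeed, conditioning on $\norminf v\le N$ preserves independence and does not increase $\SRev$ or $\BRev$. The revenue of $(a,\tau)$ under this conditioning tends to $R$ as $N\to\infty$, by monotone convergence. So let $\normone t\le H$ on $\supp(V)$. Individual rationality gives $\tau\le H$.

Let $r_j$ be the monopoly revenue of $V_j$, and choose $\lambda_j\ge r_j$ with $\sum_j\lambda_j=1$. Take $b>\max\{H,1\}$ and $L=b(b+C)$. Define $V'_j$ to be $L$ with probability $\lambda_j/b$ and a draw from $V_j$ otherwise, and let $V'=\times_jV'_j$. The probability $\eta$ that some item has value $L$ satisfies $1-e^{-1/b}\le\eta\le1/b$.

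\emph{Simple mechanisms.} A price $x\le H$ on item $j$ earns at most $r_j+H\lambda_j/b$ from that item. A price in $(H,b]$ earns at most $\lambda_j$, and a higher price earns nothing. Hence $\SRev^b(V')\le1+H/b$. Likewise, a bundle price $x\le H$ earns at most $1+H/b$, and a bundle price in $(H,b]$ earns at most $b\eta\le1$. Hence $\BRev^b(V')\le1+H/b$.

\emph{A better mechanism.} Give a type $t\in\supp(V)$ the allocation $(1-1/b)a(t)$ for the payment $(1-1/b)\tau(t)$. Give every other type all the items for the payment $b$. All payments are at most $b$.

The constraints~\eqref{eq:ic} among types in $\supp(V)$ are preserved by the scaling. These types would get negative utility from the option priced at $b$. Every other type $t$ has $\normone t\ge L$. It gets utility $\normone t-b\ge0$ from its own option, and at most
\[
(1-1/b)\normone t+C\le\normone t-b
\]
from any scaled option. So the mechanism satisfies~\eqref{eq:ic}, and
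\[
\Rev^b(V')\ge(1-\eta)(1-1/b)R+\eta b\ge(1-1/b)^2R+b(1-e^{-1/b}).
\]
As $b\to\infty$, the right side tends to $R+1>\alpha+1-\varepsilon$, while $1+H/b$ tends to $1$. \qed
\end{proof}

\section{Public Budget: A Linear Bound}\label{sec:linear}
Lemmas~\ref{lem:trim}--\ref{lem:srev} assume a bound on $\BRev^b(V)$ but none on $\SRev^b(V)$. This lets us combine them with Huang's inequality.

\medskip
{\noindent\bf Theorem~\ref{thm:linear}.~}{\em For every independent $V$ and every $b$,
\[
\Rev^b(V)\le\SRev^b(V)+\tfrac{11}4\BRev^b(V).
\]}

\begin{proof}
Scale so that $\BRev^b(V)=1$, and let $s=\SRev^b(V)$. The bound~\eqref{eq:log} still holds, so we may assume $b>e^{s+7/4}>5.7$. Let $W$ be the trimmed distribution.

For such $b$ we have $b^3-8(b-1)^2=(b-2)(b^2-6b+4)>0$, that is, $\sqrt{8/b}<\kappa$. Also $2b/(2b-1)<\kappa$. Lemma~\ref{lem:brev} gives $\BRev(W)\le\kappa$.

Put $u=s+1/10$ and $z=\kappa u$. We claim that $\SRev(W)<z$. Otherwise Lemma~\ref{lem:srev}, with $K=\max\{z,\kappa\}$, gives $s\ge z(1-K/b)=u-z(K-1)/b$. Equivalently,
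\begin{equation}\label{eq:contra}
z(K-1)/b\ge1/10.
\end{equation}
If $u\le1$, then $z\le K=\kappa$, and the left side of~\eqref{eq:contra} is at most $1/(b-1)^2<1/10$.

If $u>1$, then $K=z$. In this case $b-1>5e^u-1>10u$, so $z=u+u/(b-1)<s+1/5$. Consequently $b>e^{z+3/2}$. Since $y^2\le4e^{y-2}$ for $y\ge0$,
\[
\frac{z(z-1)}{b}\le\frac{(z-1/2)^2}{b}\le\frac{4e^{z-5/2}}{e^{z+3/2}}=4e^{-4}<\frac1{10}.
\]
Both cases contradict~\eqref{eq:contra}, which proves the claim.

Lemma~\ref{lem:trim}(c) and~\eqref{eq:huang} now give
\[
\Rev^b(V)\le1+\frac1\kappa\Bigl(\SRev(W)+\frac{\pi^2}{6}\BRev(W)\Bigr)\le s+\frac{11}{10}+\frac{\pi^2}6<s+\frac{11}4.\tag*{\qed}
\]
\end{proof}

The coefficient $1$ cannot be lowered, whatever constant multiplies $\BRev^b$. Indeed, $\Rev\ge\SRev$, and $\SRev/\BRev$ is unbounded already on instances where the budget never binds~\cite{HN17}. With the coefficient $1$ in place, Theorem~\ref{thm:main}(ii) shows that $11/4$ cannot be replaced by any number below $\alpha$.

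\section{Private Budget}\label{sec:private}
Now let the budget be private and drawn from a distribution $B$, independently of the values. Write $\Rev^B$, $\SRev^B$ and $\BRev^B$ for the corresponding revenues. As in~\cite{CGMW18}, the seller can set prices as if the budget were equal to its mean. The loss then depends on the probability that the budget reaches its mean, a parameter also used in~\cite{FHL19}.

\begin{corollary}\label{cor:private}
Let $V$ be independent. Let the budget be independent of the values, with mean $b^*\in(0,\infty)$, and put $\gamma=\Pr_{b\sim B}[b\ge b^*]$. Then
\[
\Rev^B(V)\le\frac{\alpha+1}{\gamma}\max\{\SRev^B(V),\BRev^B(V)\}.
\]
If $B$ is continuous and MHR, the factor is at most $3.5e<9.52$.
\end{corollary}

\begin{proof}
A truthful mechanism for private budgets, restricted to the types with budget $b$, is feasible for the public budget $b$. Hence $\Rev^B(V)\le\E_{b\sim B}[\Rev^b(V)]$. The constraints that define $\Rev^b(V)$ are linear in $(a,\tau,b)$, so $\Rev^b(V)$ is concave in $b$. Jensen's inequality gives $\Rev^B(V)\le\Rev^{b^*}(V)$.

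Fix item prices or a bundle price, and consider a buyer with budget $b\ge b^*$. Either his choice costs more than $b^*$, or it is also his best choice under the budget $b^*$. In both cases he pays at least what he would pay with budget $b^*$. Thus $\SRev^B(V)\ge\gamma\SRev^{b^*}(V)$ and $\BRev^B(V)\ge\gamma\BRev^{b^*}(V)$, and Theorem~\ref{thm:main}(i) gives the first claim.

The second claim follows from $\alpha\le2.5$ and the fact that a continuous MHR random variable is at least its mean with probability at least $1/e$~\cite{BM64}. \qed
\end{proof}

\section{Conclusion and Future Directions}
For one additive buyer with independent values, a public budget raises the worst-case ratio of the better of selling separately and bundling by exactly one. Finding the numerical value of the budgeted ratio is therefore the same problem as finding $\alpha$, which we have not done.

Our transfer of Huang's linear bound adds slightly more than $1$ to the bundling coefficient. The excess arises because the loss in Lemma~\ref{lem:srev} grows quadratically when separate selling earns much more than bundling.

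\medskip
{\noindent\bf Question 1.~}{\em If $\Rev\le\SRev+\lambda\BRev$ for all independent distributions, does $\Rev^b\le\SRev^b+(\lambda+1)\BRev^b$ hold for all independent distributions and all budgets?}
\medskip

Our lower bound preserves the number of items, but our upper bound adds items in Lemma~\ref{lem:pad}.

\medskip
{\noindent\bf Question 2.~}{\em Does a public budget add exactly one to the worst-case ratio for each fixed number of items?}

\appendix
\section{Proof of the Tail Bound in Section~\ref{sec:brev}}\label{apx:tail}
The argument in~\cite{CGMW18} reveals the items in a fixed order. We reveal them in decreasing order of value, which limits how far a partial sum can overshoot.

\medskip
{\noindent\bf Lemma~\ref{lem:tail}.~}{\em Let $W$ be independent and supported in $[0,c]^m$, and let $g(x)=\Pr[\normone w\ge x]$. If $x>0$ and $x\ge2c$, then $g(x)\le g(x/4)\,g(x/2)$.}

\begin{proof}
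Rank the items by decreasing value, breaking ties by index. When $\normone w\ge x/4$, let $I$ be the shortest initial segment of the ranking whose total value is at least $x/4$.

The total value of $I$ is at most $x/2$. If $|I|=1$, this follows from $c\le x/2$. Otherwise, the items of $I$ before the last one have total value below $x/4$, and the last one is worth no more than the first. Hence $\normone w\ge x$ requires that $I$ exists and that $\sum_{j\notin I}w_j\ge x/2$.

Fix a nonempty set $J$ and the values $(w_j)_{j\in J}$. If these values are compatible with $I=J$, then $I=J$ holds exactly when every $j\notin J$ is ranked after the last item of $J$. For each such $j$ this is a condition of the form $w_j<t$ or $w_j\le t$, where $t=\min_{i\in J}w_i$.

So, given $I=J$ and the values in $J$, the remaining values are independent, and each is stochastically dominated by its marginal $W_j$. Their sum is therefore at least $x/2$ with conditional probability at most $g(x/2)$. The segment $I$ exists with probability $g(x/4)$, and the lemma follows. \qed
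\end{proof}

\end{document}
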